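# Patience and Untouchable Hospitals in Finely Ranked Repeated Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2020) shows that in large repeated matching markets with a fixed number of quality classes, almost every patient hospital can be induced to give up seats. I find the limits of this result when classes are numerous and small. There are $n$ hospitals with a common quota and independent uniform values for students. No class has more than $n^{1-\eta}$ members, for a fixed $\eta>0$, and I study hospitals ranked well above the point where students run out. At any fixed discount factor $\delta$, once $n$ is large, none of them ever gives up a seat. Yet patience of order $\log n$ restores dynamic enforcement, even if students disagree only about the top two hospitals. Under a regularity condition on class sizes, the limit of $(1-\delta)\log n$ determines a sharp frontier in the ranking. I compute this frontier and the largest sustainable vacancy rate below it.

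## 1 Introduction

Rural hospitals struggle to recruit residents, and choosing a different stable matching cannot help them (Roth, 1986). Liu (2020, 2023) points out that hospitals return to the market every year. A clearing house can therefore ask an urban hospital to leave a seat empty, and threaten it with worse future matches if it refuses.

His large market results are encouraging. A vanishingly small top class always fills its seats. But any class with a non-vanishing share of the market can be made to reduce its hiring, at a discount factor that does not depend on market size.[^1] The number of classes is fixed, so the second result covers almost every hospital.

This paper asks what remains when students draw finer distinctions. I use Liu's model with one class of students and linear utility, and divide the $n$ hospitals into classes of at most $n^{1-\eta}$ members. A hospital's *depth* is the share of students that higher classes can absorb. The results concern *urban* hospitals, whose depth is bounded away from one.

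**The Untouchable Hospitals.** Call two hospitals in the same class a *contested pair*. Suppose every fixed top fraction of the urban hospitals contains $n^{a+o(1)}$ contested pairs, each hospital has $q$ seats, and $(1-\delta)\log n\to\gamma$. Define

$$x^*=1-\exp\Big(-\frac{(3-a)\,\gamma}{q+1}\Big).$$

Theorem 1 fixes any depth less than $x^*$. In a large market, the urban hospitals above that depth fill their quotas at every history of every self-enforcing process. With high probability they hire exactly their static stable match. A fixed $\delta$ gives $x^*=1$, so every urban hospital is then untouchable.

**The Remaining Hospitals.** Theorem 2 shows that $x^*$ is sharp. It gives the largest asymptotic vacancy rate of each urban hospital, and one process that approaches all these rates at once. Liu's punishment relies on a hospital's classmates, and here it would need a horizon $1/(1-\delta)$ of order at least $n^\eta$. The right order is $\log n$.

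The formula covers the case $a=0$. If all students share one ranking, nobody can be motivated at any patience level. If they disagree about the top two hospitals and nothing else, almost every urban hospital can be motivated once $(1-\delta)\log n\to0$.

### 1.1 Related Literature

First, the model, the solution concept and the one-shot deviation principle are from Liu (2020, 2023). So is the idea of punishing a hospital by placing its favorite students elsewhere. Ali and Liu (2019) study general repeated coalitional games, and Liu, Wang and Zhang (2023) add wages. The new element here is a joint limit in patience and market size, with matching upper and lower bounds.

Second, Benoît and Krishna (1985) use multiple static equilibria to create incentives. Smith (1995) shows that such incentives can pass recursively from one group of players to the next. My construction is a quantitative version of that idea. Anti-folk theorems for large games usually rest on limited monitoring (Green, 1980; Pai, Roth and Ullman, 2017), whereas monitoring here is perfect. The condition $(1-\delta)\log n\to0$ also appears in Sugaya and Wolitzky (2021), where it gives news time to spread.

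Third, Immorlica and Mahdian (2005), Kojima and Pathak (2009), and Ashlagi, Kanoria and Leshno (2017) show that few agents have several stable partners in many large markets. In the present model, the rate at which this multiplicity vanishes determines the constant $3-a$.

## 2 Example

Four hospitals have one seat each. Every student ranks $f_1$ and $f_2$ above $f_3$, and ranks the rural hospital $f_r$ last. Student $w_1$ prefers $f_2$ to $f_1$, while $w_2$ and $w_3$ prefer $f_1$. Each year's cohort is of type I or II with equal probability. The rural hospital finds everyone acceptable, and the other hospitals value $(w_1,w_2,w_3)$ as follows.

| | Type I | Type II |
|---|---|---|
| $f_1$ | $(6,2,1)$ | $(6,1,5)$ |
| $f_2$ | $(2,6,1)$ | $(2,6,1)$ |
| $f_3$ | $(1,2,3)$ | $(1,2,13)$ |

**Static Stable Matchings.** Matching each $f_i$ with $w_i$ is always stable. In type I years there is one other stable matching, in which $f_1$ and $f_2$ swap students. Selecting it lowers $f_1$'s average payoff from $6$ to $4$. No selection affects $f_3$.

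**Passing the Threat Down.** To punish $f_3$, ask $f_1$ to hire $w_3$ in type II years, leaving $w_1$ to $f_3$. Then $f_1$ averages $5.5$, and gains at most $1$ today by refusing. It complies if $1-\delta\le\delta(5.5-4)$, that is, if $\delta\ge2/5$. This holds $f_3$ to an average of $2$.

Now ask $f_3$ to leave $w_3$ to the rural hospital in type I years. It complies if $3(1-\delta)\le\delta(6.5-2)$, which again means $\delta\ge2/5$.

**Takeaway.** A hospital that is nearly indifferent between two students can cheaply discipline a hospital below it. In a large market, the question is how fast such leverage grows as it moves down the ranking.

## 3 Repeated Matching Market

### 3.1 Model

**Players.** There are $n$ long-lived hospitals with $q$ seats each. In every period $N=\lceil\beta nq\rceil$ new students arrive. The hospitals form ordered classes of sizes $m_1,m_2,\dots$. Students find all hospitals acceptable, prefer higher classes, and rank the hospitals within each class uniformly at random.

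Hospital $f$ receives $C+\zeta_{fw}$ from each student $w$ it hires, where the *value* $\zeta_{fw}$ is uniform on $[0,1]$. An empty seat yields zero. All draws are independent and are renewed each period. The constants $q$, $\beta>0$ and $C>0$ are fixed.

**Stage Game.** Given a matching $\phi$, a student is *available* to $f$ if she is matched to $f$ or prefers $f$ to her match. Let $u_f(\phi)$ be $f$'s payoff, and let $u_f^*(\phi)$ be its payoff from the best set of at most $q$ available students. The difference $u_f^*-u_f$ is $f$'s *regret*. A matching is stable exactly when all regrets are zero.

**Self-Enforcing Matching Process.** In each period, preferences and a public randomization are drawn. A *matching process* then recommends a matching based on the history. A history is *ex ante* before these draws and *ex post* after them. Payoffs are discounted averages with factor $\delta\in(0,1)$.

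A hospital deviates by hiring a different set of available students. A process is *self-enforcing* if no plan of such deviations benefits a hospital at any ex post history. It suffices to check one-shot deviations, and the realized matching identifies the deviator (Liu, 2020, Lemmas 1 and 10).

### 3.2 Incentives

Write $\kappa=\delta/(1-\delta)$. Consider a class-$k$ hospital's continuation payoffs over all self-enforcing processes and all ex ante histories. Let $\Delta_k$ be their supremum minus their infimum, and let $\tau_k=\kappa\Delta_k$. A matching is *admissible* if, for every $k$, each class-$k$ hospital has regret at most $\tau_k$.

**Lemma 1.** *A self-enforcing process recommends only admissible matchings. At every ex ante history, $f$'s continuation payoff lies between $\mathbb E[\min_\phi u_f^*(\phi)]$ and $\mathbb E[\max_\phi u_f(\phi)]$, where $\phi$ ranges over admissible matchings.*

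*Proof.* The best one-shot deviation gains $1-\delta$ times the regret and loses at most $\delta\Delta_k$. This gives admissibility, and hence the upper bound. The lower bound holds because $f$ can hire its best available students in every period. ∎

**Lemma 2.** *Consider a rule that selects a possibly random matching for each draw of preferences. Suppose each hospital $f$ satisfies one of two conditions:*

1. *its regret is always zero; or*
2. *its regret is always at most some $R_f$, and some self-enforcing process pays it at least $R_f/\kappa$ less than its expected payoff under the rule.*

*Then some self-enforcing process follows the rule in every period on path.*

*Proof.* Ignore deviations by hospitals of the first kind. After any other deviation, start the deviator's process from condition 2. No one-shot deviation is profitable. ∎

**Observation 1.** *If every class is a singleton, then at every $\delta$, each self-enforcing process almost surely recommends the stable matching.*

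This is Liu's peeling argument. Suppose the hospitals above $f$ almost surely hire the same students in all admissible matchings. Then $u^*_f$ does not depend on the matching. Lemma 1 gives $\Delta_k=0$ for $f$'s class, so $f$ hires its favorite remaining students.

## 4 Large Market Analysis

### 4.1 The Setup

The *depth* of a hospital $f$ in class $k$ is $x_f=q\sum_{j<k}m_j/N$. Fix $0<\bar x<\min\{1,1/\beta\}$, and call $f$ *urban* if $x_f\le\bar x$. The classes and the discount factor may vary with $n$.

**Assumption 1.**

1. For some $\eta\in(0,1)$, every class has at most $n^{1-\eta}$ members.
2. For some $a\in[0,2)$ and every fixed $x\in(0,\bar x]$, the number of contested pairs of depth at most $x$ is $n^{a+o(1)}$. In particular, it is eventually positive.
3. $(1-\delta)\log n\to\gamma\in[0,\infty]$.

Equal classes of size about $n^\alpha$, with $0<\alpha<1$, give $a=1+\alpha$. Classes of size two give $a=1$. A top class of size two followed by singletons gives $a=0$. Define $x^*$ as in the introduction.

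### 4.2 Where Does Enforcement Begin?

**Theorem 1.** *Suppose Assumption 1 holds, and fix $x\le\bar x$ with $0\le x<x^*$. There is $c>0$ such that, for all large $n$ and every self-enforcing process, every hospital of depth at most $x$:*

1. *fills its quota at every ex post history; and*
2. *after every ex ante history, with probability at least $1-n^{-c}$, hires the same students as in every static stable matching.*

The proof uses only the upper bound in Assumption 1(2). Assumption 1(1) already supplies such a bound, with $a=2-\eta$. So at any fixed $\delta$, Assumption 1(1) alone makes every urban hospital untouchable.

Here is the intuition for the formula. Call a student *uncertain* if the clearing house controls whether she remains after the higher classes have hired.

*The Seed.* A contested pair has two stable assignments with probability of order $N^{-2}$, and the payoff difference is of order $N^{-1}$. Ignoring logarithms, its members therefore tolerate a regret of $N^{-3}$. A hospital is that close to indifference with probability of order $N^{-2}$. The contested pairs thus create about $n^{a-2}$ uncertain students in expectation.

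*The Growth.* Suppose $s$ students remain and $Z$ of them are uncertain. The next hospital's expected payoff can then be moved by about $q(q+1)Z/(2s^2)$. It tolerates $\kappa$ times this much regret, so its last hire can be switched with probability $\kappa q(q+1)Z/(2s)$. Each possible switch makes two more students uncertain, while $s$ falls by $q$. By depth $x$, the expected number of uncertain students has grown by a factor of $(1-x)^{-\kappa(q+1)}$. It reaches order $n$ at $x^*$.

### 4.3 How Many Seats Can Be Released?

A hospital's *vacancy rate* is the expected discounted average of its share of empty seats. Define

$$v(x)=\frac{x-x^*}{(1+C)(1-x^*)}\ \text{ for }x>x^*,\qquad v(x)=0\ \text{ otherwise.}$$

**Theorem 2.** *Suppose Assumption 1 holds. For every $\epsilon>0$ and all large $n$:*

1. *in every self-enforcing process, every urban hospital $f$ has vacancy rate at most $v(x_f)+\epsilon$; and*
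2. *in some self-enforcing process, every urban hospital $f$ hires nobody with probability at least $v(x_f)-\epsilon$ in every period on path.*

When $x^*<\bar x$, the largest average number of urban seats that can be released per period is therefore

$$\frac{(\bar x-x^*)^2}{2(1+C)(1-x^*)}\,N+o(N).$$

The main difficulty is to attain the growth rate above in an actual process. I use a relay. At any time one hospital $f$ is due a reward or a punishment. The clearing house waits until a hospital $g$ above $f$ is nearly indifferent about one of $f$'s favorite students. It asks $g$ to leave her or to take her, as required. From then on it is $g$ that is due a reward, or a punishment if it refused.

The obligation moves up the ranking until it can be settled by choosing between stable matchings. Just past $x^*$, three further steps turn the relay's small punishments into large ones.

## 5 Conclusion

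In the finely ranked markets studied here, the untouchable hospitals can be any fraction of the urban market. That fraction is determined by $(1-\delta)\log n$, the quota, and the number of contested pairs.

The construction exploits very small payoff differences. Its role is to show that the bounds cannot be improved under Liu's solution concept. I have not treated several classes of students, nonlinear utility, or hospital classes of size $n^{1-o(1)}$.

## A Appendix

### A.1 Preliminaries

Let $\ell=\lceil\log^2n\rceil$, $y=\ell/N$ and $\bar U=q(1+C)$. A quantity is *negligible* if it vanishes faster than every power of $n$. The symbol $\theta$ denotes any quantity of size at most $n^{-\eta}(\log n)^{O(1)}$. Estimates are uniform over the hospitals concerned. Ties have probability zero and are broken in a fixed order.

I use three standard facts (Roth and Sotomayor, 1990, Chapters 2 and 5). They also hold when only some pairs are acceptable.

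* **(S1)** There are hospital-optimal and student-optimal stable matchings. Among stable matchings, each hospital's $i$-th best hire is best in the former and worst in the latter.
* **(S2)** All stable matchings leave the same students unmatched and give each hospital the same number of students.
* **(S3)** A student who is unmatched in the stable matchings remains so when other students are added.

The *data* of a class are its hospitals' values and the students' rankings within it. Its *pool* is the set of students not hired by higher classes. Given the data, regrets in a class depend only on its pool and its own assignment. Stable matchings can therefore be built class by class, and by (S2) they all give the same *stable pool*. For an urban $f$ in class $k$, this pool has size $N_k=N_f=(1-x_f)N$ and depends only on the data of higher classes.

For $s$ independent uniform values, the $s+1$ spacings are exchangeable and independent of the rank order. The $i$-th largest value has mean $1-i/(s+1)$. So for a set $S$ independent of $f$'s values, the payoff from $f$'s best $q$ students in $S$ satisfies

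$$\mathbb E[\mathrm{top}_f(S)\mid S]=\bar U-\frac{q(q+1)}{2(|S|+1)}.\tag{1}$$

A sum of $i$ spacings is at most $t$ with probability $P(\mathrm{Bin}(s,t)\ge i)$. Summing over $i$, the expected number of values within $t$ of a given order statistic, on a given side of it, is at most $st$.

Finally, fix a student $w$ and a hospital $f$ in a class of size $m$. Since $f$'s position in $w$'s ranking is uniform,

$$P\big(\zeta_{gw}<1-z\text{ for all classmates }g\succ_wf\big)=\frac1m\sum_{i=0}^{m-1}(1-z)_+^i\ \ge\ \frac1{1+mz}.\tag{2}$$

Lemma 3 shows that small regrets force hires near the top.

**Lemma 3.** *Fix $t\in[0,C)$ and put $z_0=\max\{4t,y\}$. Let $A$ be a set of at least $(1-\bar x)N/2$ students, independent of the data of a class. Outside an event of negligible probability, the following holds for every pool $S\supseteq A$. Every assignment of the class with regrets at most $t$ fills all quotas and makes only hires of value at least $1-z_0$.*

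*Proof.* Some student in $S$ is not hired by the class, so a vacancy would create regret at least $C$.

For each $f$ and each $z=2^jz_0<1$ with $j\ge0$, consider the students $w\in A$ such that $\zeta_{fw}>1-z/2$ and $\zeta_{gw}<1-2z$ for all classmates $g\succ_wf$. By (2), each student qualifies independently with probability at least $z/(2+4mz)\ge y/3$. By Chernoff's bound, outside a negligible event at least $q$ students qualify for every $f$ and $z$.

Suppose the lowest value of any hire lies in $[1-2z,1-z)$ for such a $z$, and that $f$ makes this hire. All qualifying students are then available to $f$, and one of them is not hired by $f$. Its regret exceeds $z/2\ge t$, a contradiction. ∎

Hospital $f$'s *list* is $\{w:\zeta_{fw}\ge1-y\}$. The *list graph* of a class joins each of its $m$ hospitals to the students on its list. A hospital is *isolated* if its list meets no classmate's list. The graph is *sparse* if every list has at most $2\ell$ students and every component has at most $\ell$ hospitals.

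**Lemma 4.**

1. *The list graph is sparse outside a negligible event. A given hospital is isolated with probability at least $1-\theta$.*
2. *Flag hospitals by a common rule that depends only on their own values, each with probability $p$. The probability that the graph is sparse, $f$ is not isolated, and $f$'s component contains a flagged hospital is at most $\theta p$.*
3. *The component of $f$ contains a cycle with probability $O((m-1)\ell^4/N^2)$.*

*Proof.* (1) List sizes follow from Chernoff's bound. Given short lists, explore a component through its first $\ell$ hospitals. This tests at most $2\ell^2m$ edges to undiscovered hospitals. At least $\ell$ of them are present with probability at most $(2\ell^2my)^\ell$, which is negligible. Also, $f$ shares a listed student with probability at most $Nmy^2$.

(2) A given hospital is flagged, has a short list and is not isolated with probability at most $p\cdot2\ell my$. In a sparse graph its component has at most $\ell$ hospitals. Symmetry gives the bound $2\ell^2myp$.

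(3) The component must contain a path from $f$ whose last vertex has a further edge to an earlier vertex. Such a path has $i\ge2$ hospitals and $i-1$ or $i$ students. The expected number of these configurations is at most $\sum_{i\ge2}4i(m-1)^{i-1}(y\ell)^i=O((m-1)y^2\ell^2)$. ∎

### A.2 Proof of Theorem 1

Since $x^*>0$, we have $\gamma>0$ and $\kappa=O(\log n)$.

For the classes of depth at most $x$, I construct sets $A_k\subseteq B_k$ from the data of higher classes. In every admissible matching, the pool of class $k$ will lie between them. Both sets initially contain all students. Students in $B_k\setminus A_k$ are *uncertain*. Define

$$Z_k=|B_k|-|A_k|,\qquad T_k=2\sum_{j<k}m_jN_j\tau_j.$$

The construction is abandoned if $Z_k>N/\ell$, or if a negligible event specified in Step 2 occurs. The induction hypothesis at $k$ has three parts:

* $\tau_j\le y/4$ for $j<k$, and $T_k\le N/\ell^2$;
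* the construction reaches class $k$ outside a negligible event;
* $\mathbb E[Z_k]\le(1+o(1))T_k$, counting $Z_k$ as zero after abandonment.

Each abandonment event has a negligible bound that does not depend on $k$, so their union is negligible too. Higher classes fill their quotas, so $|A_k|\le N_k\le|B_k|$. Both sizes are therefore $(1+o(1))N_k$.

**Step 1: A Crude Bound.** Let $f$ belong to class $k$. It can always hire $q$ of its best $qm_k$ students in $A_k$. Lemma 1 gives $\tau_k=O(\kappa m_k/N)=o(1)$, so Lemma 3 applies with $A=A_k$ and $t=\tau_k$.

Let $A'$ contain the students $w\in A_k$ with $\zeta_{gw}<1-z_0$ for all classmates $g\succ_wf$. This set is independent of $f$'s values. Outside a negligible event, its members are available to $f$ in every admissible matching, and (2) gives $|A'|=\Omega(N/(1+m_kz_0))$. By Lemma 1 and (1),

$$\tau_k=O\big(\kappa(1+m_kz_0)/N\big)\le O(\kappa/N)+\theta\tau_k.$$

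Hence $\tau_k=O(\kappa/N)\le y/4$.

**Step 2: Updating the Sets.** Abandon the construction unless the list graph of class $k$ is sparse and the conclusion of Lemma 3 holds with $z_0=y$. All hires are then on lists, and unlisted students keep their status.

A hospital *wavers* if two of its listed values differ by at most $\tau_k$. This has probability at most $N^2y\tau_k=\ell N\tau_k$. A hospital that does not waver has zero regret in every admissible matching. There are three kinds of component.

*An isolated hospital $f$.* Every listed student in the pool is available to $f$.

* Remove from $B_k$ the students whose value exceeds the $(q+1)$-th highest in $B_k$ by more than $\tau_k$. Hospital $f$ must hire each of them who is in the pool.
* Remove from $A_k$ the listed students whose value is at least the $q$-th highest in $A_k$ minus $\tau_k$. Hospital $f$ cannot hire any other member of $A_k$.

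The first step removes $q-Y'$ students and the second at most $q+Y$. Here $Y'$ and $Y$ count values within $\tau_k$ on one side of an order statistic. The expected contribution to the increase in $Z$ is thus at most $(|A_k|+|B_k|)\tau_k$ per hospital.

*Several hospitals, none wavering.* The component's assignment is stable in the market where only list edges are acceptable. Remove from $A_k$ the students this market would hire from pool $A_k$, and do the same for $B_k$. By (S2) and (S3), the new sets still enclose the next pool. Lemma 3, applied to stable assignments from $A_k$ and from $B_k$, shows that all quotas are filled in both cases. So $Z$ does not change.

*Several hospitals, at least one wavering.* Remove all their listed students from $A_k$, and none from $B_k$. By Lemma 4(2), these components together add at most $\theta m_kN\tau_k$ to $Z$ in expectation.

Let $X_k=(Z_{k+1}-Z_k)_+$ if the update is made, and $X_k=0$ otherwise. We have shown that

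$$0\le X_k\le2\ell m_k,\qquad\mathbb E[X_k\mid\text{data of higher classes}]\le(2+o(1))\,m_kN_k\tau_k.\tag{3}$$

**Step 3: A Sharp Bound.** By Lemma 1, $\Delta_k\le\mathbb E[G]$, where $G=\max_\phi u_f(\phi)-\min_\phi u_f^*(\phi)$. Suppose the update is made.

If $f$ is isolated, then $G\le\mathrm{top}_f(B_k)-\mathrm{top}_f(A_k)$. By (1), this case contributes at most $(1+o(1))q(q+1)T_k/(2N_k^2)$.

If $f$ is not isolated, then $G\le qy$. Moreover, $G=0$ unless its component contains a cycle, a wavering hospital or an uncertain student. To see this, note that otherwise every admissible matching restricts to a stable matching of one fixed market on a forest. That market has a unique stable matching: by (S2), the symmetric difference of two stable matchings has only even degrees.

Apply Lemma 4, flagging the hospitals that waver or list an uncertain student. The non-isolated case contributes at most

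$$qy\Big[O\big((m_k-1)\ell^4/N^2\big)+\theta\big(\ell N\tau_k+y\,\mathbb E[Z_k]\big)\Big].$$

Add the two cases and multiply by $\kappa$. The resulting term $\theta\tau_k$ can be moved to the left. Up to a negligible error,

$$\tau_k\le(1+o(1))\frac{\kappa q(q+1)T_k}{2N_k^2}+O\Big(\frac{\kappa\ell^5(m_k-1)}{N^3}\Big).\tag{4}$$

**Step 4: Closing the Induction.** By (4), again up to a negligible error,

$$T_{k+1}\le\Big(1+(1+o(1))\,\kappa(q+1)\frac{qm_k}{N_k}\Big)T_k+O\Big(\frac{\kappa\ell^5m_k(m_k-1)}{N^2}\Big).$$

The additive terms sum to at most $n^{a-2+o(1)}$ over the classes so far. Also $qm_k/N_k\le\log(N_k/N_{k+1})$. Therefore

$$T_{k+1}\le n^{a-2+o(1)}(1-x)^{-(1+o(1))\kappa(q+1)}\le n^{1-2c}\tag{5}$$

for some $c\in(0,\eta/2)$, because $x<x^*$. In particular, $T_{k+1}\le N/\ell^2$.

We have $Z_{k+1}\le\sum_{j\le k}X_j$, so (3) gives the required bound on $\mathbb E[Z_{k+1}]$. Since $\sum_j(2\ell m_j)^2\le4\ell^2n^{2-\eta}$, Azuma's inequality gives $P(\sum_{j\le k}X_j>N/\ell)\le\exp(-n^{\eta-o(1)})$. This completes the induction.

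Part 1 follows because $\tau_k<C$, while a vacancy creates regret at least $C$ at every draw of preferences.

For part 2, combine (4), (5) and Lemma 4(1). With probability at least $1-n^{-c}$, the update is made and $f$ is isolated, does not waver, and lists no uncertain student. It then hires the same students in all admissible matchings, which include the stable ones. ∎

### A.3 Proof of Theorem 2

If $x^*>\bar x$, part 1 follows from Theorem 1. Otherwise take $x'<x^*$ close to $x^*$, or $x'=0$ if $x^*=0$. Let $k$ be the last class of depth at most $x'$. Higher classes have no vacancies. Section A.2 provides a set $A_k$ of $(1-x')N+o(N)$ students, outside a negligible event. When $x'=0$, it is the set of all students.

Let $f$ be urban and in class $k$ or lower. Its values are independent of $A_k$. The classes from $k$ through its own have $R=(x_f-x')N+o(N)$ seats, so $f$ can always hire $q$ of its best $R$ students in $A_k$. By Lemma 1, its payoff is at least

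$$q\Big(1+C-\frac{x_f-x'}{1-x'}\Big)-o(1).$$

A vacancy rate $v$ yields at most $(1-v)\bar U$. Taking $x'$ close enough to $x^*$ proves part 1.

For part 2, assume $x^*<\bar x$, since otherwise repeating a stable matching suffices.

The case $\gamma=0$ reduces to the case of small $\gamma>0$ by a standard use of public randomization. Take a process that is self-enforcing at $\delta'<\delta$, and restart it after each period with probability $1-\delta'/\delta$. Its incentive constraints at $\delta$ are the original ones at $\delta'$. Its stationary on-path play is unchanged.

So let $0<\gamma<\infty$, which gives $\kappa=(1+o(1))(\log n)/\gamma$. Fix a small $e>0$, and put $d_i=x^*+ie$ with $d_4<\bar x$. Let $b_f$ be $f$'s expected payoff in the hospital-optimal stable matching. Say that $f$ has *penalty* $\pi$ if some self-enforcing process pays it at most $b_f-\pi$. Unless stated otherwise, each class receives the hospital-optimal stable assignment from its pool.

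#### A.3.1 The Relay

**Lemma 5.** *Every hospital of depth in $[d_1,\bar x]$ has penalty $\kappa^{-3/2}/(2N)$.*

*Proof.* Choose $x_0\to0$ so slowly that the number $P$ of contested pairs of depth at most $x_0$ is $n^{a+o(1)}$. Hospitals of depth at most $x_0$ are *sources*. Let $h=\kappa^{-3/4}$.

For any other urban $f$, define a set $H_f$ as follows. If $x_f\le x_0+h$, it is the set of sources. Otherwise it is the set of hospitals with depth in $[x_f-h,x_f)$. The *block* of $f$ consists of the classes from the top of $H_f$ through $f$'s own. It has $o(N)$ hospitals.

**Tolerances.** Fix $\xi\in(0,1)$ with $(1-\xi)(q+1)\log\frac1{1-d_1}>(3-a)\gamma$, and let $\lambda=(1-\xi)(q+1)\kappa$. For a source in a class of size $m$, put $t_f=(m-1)/N^3$. For other urban hospitals, put

$$t_f=\min\Big\{\frac{\kappa^{-1/2}}N,\ \frac P{N^4}\Big(\frac{1-x_0-h}{1-x_f}\Big)^\lambda\Big\}.$$

By the choice of $\xi$, we have $t_f=\kappa^{-1/2}/N$ whenever $x_f\ge d_1$.

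Let $\Sigma_f=\sum_{g\in H_f}t_g$ and $\Gamma_f=q(q+1)\Sigma_f/N_f$. I claim that

$$\kappa\Sigma_f=o(1),\qquad\kappa\Gamma_f\ge(1+\xi)t_f.\tag{6}$$

If $x_f\le x_0+h$, this follows from $\Sigma_f=2P/N^3$ and $t_f\le P/N^4$. Otherwise $\kappa\Sigma_f=O(h\kappa^{1/2})=o(1)$, and

$$\Sigma_f\ge t_f\sum_{g\in H_f}\exp\Big(-\lambda\frac{x_f-x_g}{1-x_f}\Big)=(1+o(1))\frac{t_fN_f}{q\lambda}.$$

The last step evaluates a Riemann sum. There are $N/q$ hospitals per unit of depth, the mesh is $O(n^{-\eta})=o(1/\lambda)$, and $\lambda h\to\infty$. This proves (6).

**Levers.** Let $f$ be urban and not a source. Let $S$ be the stable pool at the top of its block, so that $s=|S|=(1+o(1))N_f$. A hospital $g\in H_f$ is a *lever* if, with all ranks taken within $S$:

* (a) $g$'s values for its $q$-th and $(q+1)$-th students differ by at most $t_g$;
* (b) the top $q+1$ students of $f$ and of $g$ have exactly one member $w$ in common, who is among $f$'s top $q$ and is $g$'s $q$-th or $(q+1)$-th; and
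* (c) these $2q+1$ students are unmatched in $\phi'$, the hospital-optimal stable matching of $S$ with the block minus $f$ and $g$.

If there are several levers, select the first in a fixed order. Define two assignments of the block. In both, the other hospitals follow $\phi'$, and $g$ hires its top $q-1$ students and one of the next two.

* In the *reward*, $g$ leaves $w$, and $f$ hires its top $q$.
* In the *punishment*, $g$ takes $w$, and $f$ hires its top $q+1$ other than $w$.

Hospital $g$ has regret at most $t_g$. Hospital $f$ has zero regret, since $g$ is in a higher class. By (c), no other hospital in the block gains an available student relative to $\phi'$, so their regrets are zero too.

Let $p_f$ be the probability that a lever exists, and let $Y_f$ be $f$'s payoff difference between the two assignments. Condition (a) has probability $1-(1-t_g)^s$, which lies between $(1-o(1))st_g$ and $st_g$. Condition (b) depends only on rank orders, so it is independent of (a). It has probability at most $2q/s$. Hence $p_f\le2q\Sigma_f=o(1/\kappa)$.

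Fix $w$'s rank $i\le q$ for $f$, and one of the two possible ranks for $g$. Then (b) holds with these ranks with probability $(1-o(1))/s$, and the payoff difference has mean $(q+1-i)/(s+1)$.

Now condition on the values of $f$ and $g$. The students matched in $\phi'$ form a uniformly random subset of $S$ of size $o(N)$, so (c) fails with probability $o(1)$. Another hospital satisfies (a) and (b) with probability at most $2q\Sigma_f=o(1)$. Summing over $i$ and $g$ gives, for each $j\in\{q,q+1\}$,

$$\mathbb E\big[Y_f;\ \text{the selected lever ranks }w\text{ in position }j\big]\ge\big(\tfrac12-o(1)\big)\Gamma_f.\tag{7}$$

**The Process.** There are two states, $(f,+)$ and $(f,-)$, for each urban $f$. For a source, these states are absorbing. They recommend the hospital-optimal and the student-optimal stable matching, respectively.

For any other $f$, if there is no lever, recommend the hospital-optimal stable matching and stay in the same state. If lever $g$ is selected, use the reward in $(f,+)$ and the punishment in $(f,-)$. Then move to $(g,-)$ if $g$ deviates, and to $(g,+)$ otherwise. All other deviations are ignored.

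Let $D_f$ be $f$'s continuation payoff in $(f,+)$ minus that in $(f,-)$. Only levers have positive regret, so the process is self-enforcing if $\kappa D_f\ge t_f$ for all urban $f$.

If $f$ is not a source, its two states have the same transitions after a lever. Thus

$$D_f=(1-\delta)\,\mathbb E[Y_f;\text{ lever}]+\delta(1-p_f)D_f.$$

So $D_f=\mathbb E[Y_f;\text{ lever}]/(1+\kappa p_f)\ge(1-o(1))\Gamma_f$, which suffices by (6).

Now let $f$ be a source with $m-1$ classmates and a stable pool of size $s$. For a classmate $g$, consider the event that:

* $f$ and $g$ have the same two students in positions $q$ and $q+1$ of the pool, in opposite orders, and their top $q-1$ students are disjoint;
* each of the two students prefers the hospital that ranks her lower; and
* a stable assignment of the other classmates leaves these $2q$ students unmatched.

This event has probability $(1-o(1))/(4s^2)$ and is independent of $f$'s spacings. On it, both ways of dividing the two students are stable. By (S1), $f$'s payoffs in the two extreme stable matchings differ by at least one spacing. Given the values of $f$ and $g$, another classmate has the same two students in these positions with probability $o(1)$. Summing over $g$ gives $D_f\ge(1-o(1))(m-1)/(4N^3)$. This suffices because $\kappa\to\infty$.

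**The Penalty.** Let $x_f\ge d_1$ and start in $(f,-)$. If the lever ranks $w$ in position $q$, the punishment is a stable matching. So $f$ gets no more than its hospital-optimal payoff. If the position is $q+1$, the reward is stable, so $f$ falls short of that payoff by at least $Y_f$.

After a lever appears, all later blocks lie above $f$'s class. That class then faces a pool of size $N_f$ independent of its data, so $f$'s continuation payoff is $b_f$. By (6) and (7), $f$'s total shortfall is at least

$$\frac{(\frac12-o(1))\Gamma_f}{1+\kappa p_f}\ge\frac{t_f}{2\kappa}=\frac{\kappa^{-3/2}}{2N}.\qquad∎$$

#### A.3.2 Enlarging the Punishment

Lemma 6 uses many hospitals at once against a single deviator.

**Lemma 6.** *Every hospital of depth in $[d_3,\bar x]$ has penalty $(\log n)^3/(2N)$.*

*Proof.* I apply the following rule twice. Suppose the $M=\Theta(N)$ hospitals of depth in $[d,d+e)$, the *helpers*, have penalty $\pi$. Put $t=\kappa\pi/(2q)$. Let $f$ have depth in $[d+e,\bar x]$, and call its $r$ favorite students in the whole cohort *targets*. Add $t$ to each helper's value for each target, and recommend the hospital-optimal stable matching for these modified values.

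Both applications satisfy $\pi\ge\kappa^{-3/2}/(2N)$, $4qt\le y$ and $r\le\lceil\log^3n\rceil$. Helpers have true regret at most $qt$, and all other regrets are zero.

A helper's class has a pool of the usual size, independent of its own data. Let $\phi$ be its hospital-optimal stable assignment from that pool under the true values. Then $\phi$ pays helper $g$ an expected $b_g$. By Lemma 3, outside a negligible event, both $\phi$ and the recommendation make only listed hires.

With probability at least $1-n^{1-\eta}r(y+t)=1-\theta$, all modified values for targets in this class are below $1-y$. In that case $\phi$ remains stable under the modified values. By (S1), the recommendation then hires no target and pays $g$ at least as much as $\phi$. In the remaining case $g$ loses at most $qy$.

So $g$'s expected payoff is at least $b_g-\theta/N\ge b_g-\pi/2$. Since $qt=\kappa\pi/2$, Lemma 2 shows that the rule can be sustained.

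**First Application.** Take $d=d_1$, $\pi=\kappa^{-3/2}/(2N)$ and $r=1$. Let $\rho'$ be the probability that the target reaches $f$'s pool, and let $\rho=N_f/N$.

If some helper's true value for her exceeds $1-t$, she is that helper's modified favorite and does not reach the pool. Conditional on there being no such helper, her modified values are independent and uniform on $[t,1]$. They can be coupled with lower values that are uniform on $[0,1]$. Lowering an unmatched student's values preserves stability, so by (S2) she reaches the pool with conditional probability at most $\rho$. Thus $\rho'\le(1-t)^M\rho$, and $\rho-\rho'=\Omega(\kappa^{-1/2})$.

Given $f$'s values, the distribution of its pool is symmetric in the non-targets. Let $u_1$ and $u_0$ be the means of $\mathrm{top}_f$ over uniform pools of size $N_f$ with and without the target. Replacing a random member by the target adds at least the gap between $f$'s two highest values. Hence $u_1-u_0\ge1/(N+1)$.

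Under the rule, $f$ gets at most $\rho'u_1+(1-\rho')u_0$. In a stable matching, outside a negligible event, $f$ gets the best students in its pool when isolated and loses at most $qy$ otherwise. So $b_f\ge\rho u_1+(1-\rho)u_0-\theta/N$. It follows that every hospital of depth in $[d_2,\bar x]$ has penalty $c'\kappa^{-1/2}/N$, for a constant $c'>0$.

**Second Application.** Take $d=d_2$, $\pi=c'\kappa^{-1/2}/N$ and $r=\lceil\log^3n\rceil$. Then $t=\Theta(\sqrt\kappa/N)$.

A target does not reach $f$'s pool if she is some helper's only target with true value above $1-t$. So the probability that any target reaches it is at most

$$r\exp\big(-Mt(1-t)^{r-1}\big)=r\exp(-\Omega(\sqrt\kappa))=o(1).$$

This bound holds conditional on $f$'s values, so $f$'s expected payoff is at most $\bar U-(1-o(1))r/N$. Lemma 3 gives $b_f\ge\bar U-O(y)$, and the claim follows. ∎

**Lemma 7.** *For every $f$ of depth in $[d_4,\bar x]$, some self-enforcing process pays $f$ at most $q\big(C+\frac{1-x_f}{1-d_3}\big)+o(1)$.*

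*Proof.* Let the helpers be the $M=\Theta(N)$ hospitals of depth in $[d_3,x_f)$. Let $S$ be the stable pool of their highest class. Divide $f$'s best $qM$ students in $S$ into $q$ groups of size $M$, by rank.

The list edges between the helpers and each group form a random bipartite graph with edge probability $y$. Since $My/\log M\to\infty$, each graph has a perfect matching with probability $1-o(1)$ (Erdős and Rényi, 1964). If all $q$ graphs do, assign the helpers accordingly. Otherwise recommend the hospital-optimal stable matching.

A helper's regret is at most $qy$, and so is its loss relative to the hospital-optimal stable matching. All other regrets are zero. By Lemmas 2 and 6, the rule can be sustained.

When the perfect matchings exist, each of $f$'s hires has value at most its $(qM+1)$-th highest in $S$. That value has mean $N_f/(|S|+1)=(1-x_f)/(1-d_3)+o(1)$. ∎

#### A.3.3 Capacity Reduction

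In each period, independently close each hospital $f$ of depth in $[d_4,\bar x]$ with probability

$$v_f=\max\Big\{0,\ \frac{x_f-d_3}{(1+C)(1-d_3)}-e\Big\}.$$

Set $v_f=0$ for all other hospitals. Recommend the hospital-optimal stable matching among the open hospitals.

An open hospital has zero regret, and a closed one has regret at most $\bar U$. Apply Lemma 3 to the open members of each class. A hospital with $v_f>0$ has expected payoff at least

$$(1-v_f)\bar U-o(1)=q\Big(C+\frac{1-x_f}{1-d_3}\Big)+e\bar U-o(1).$$

This exceeds its payoff in Lemma 7 by $e\bar U-o(1)$. Since $\kappa\to\infty$, Lemma 2 applies. For $e$ small enough, $v_f\ge v(x_f)-\epsilon$ for every urban $f$. This proves part 2. ∎

[^1]: These are Theorems 3 and 4 of Liu (2020). All references to numbered results in that paper follow the arXiv version.
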